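\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{policy}[theorem]{Policy}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T^d}
\newcommand{\X}{\mathcal X}
\renewcommand{\L}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\Delta_\gamma}
\newcommand{\av}[1]{\langle #1\rangle_b}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Steeply reweighted Laplacian uncertainty sampling under label noise:\\ a phase transition in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

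\begin{document}
\maketitle

\begin{abstract}
We determine, up to the constant in the exponent, how much label noise the minimum norm uncertainty sampling of Miller and Calder can withstand. We consider two classes on a sufficiently dense random geometric graph over the $d$-dimensional torus, separated by a boundary of finite Minkowski content and without cusps. The graph is reweighted by a large power of the distance to the labels. If each label is flipped with probability at most $e^{-Cd}$, then in every dimension $d\ge2$ the method reaches expected error $O(R)$ with $O(R^{-(d-1)})$ expected queries. This is the minimax rate, with no logarithmic loss, although the classifier fits every wrong label and no query is repeated. If $d$ is large and each label is flipped with probability at least $e^{-cd}$, then the queries fill the domain and the error does not tend to zero with $R$. Here $C$ and $c$ are absolute constants. The proofs are carried out on the finite graph. They combine barrier estimates, a branching argument, concentration of measure and percolation.
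\end{abstract}

\noindent\textbf{Key words.} active learning, uncertainty sampling, graph Laplacian, label noise, percolation

\noindent\textbf{MSC codes.} 68T05, 62H30, 60K35, 35R02

\section{Introduction}

Labels are often the most expensive part of a classification problem, and the people who supply them make mistakes. Active learning addresses the expense by letting the learner choose which points are labeled. Its cheapest form is \emph{uncertainty sampling}, which requests a label where the current classifier is least confident. It is much less clear how this strategy copes with the mistakes.

Miller and Calder \cite{MC} proposed a version of uncertainty sampling for graphs. They extend the labels by solving a reweighted Laplace equation with a decay term, and they query the point where the solution has the smallest Euclidean norm. The norm is small far from all labels, and also between labels that disagree. One criterion therefore drives both \emph{exploration} of the data and \emph{exploitation} of the decision boundary. Their guarantees concern exploration, in a continuum model with correct labels.

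Label noise creates a feedback loop in this method. The reweighting is designed to give each label control of a neighborhood. A wrong label thus produces a spurious decision boundary, which attracts more queries, some of which are answered wrongly in turn. The new queries might enclose each error in an ever smaller region and repair the classifier. They might also spread until exploitation is lost altogether.

In this work we show that both outcomes occur, and we locate the transition. We treat two classes on a random geometric graph over the torus, with weights given by a large power of the distance to the labels. At noise rates below $e^{-Cd}$ the method repairs itself, and for boundaries without cusps it attains the rate that is optimal for noiseless labels. At noise rates above $e^{-cd}$, in high dimensions, it queries everywhere and is inconsistent, even when all points belong to one class.

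\subsection{Previous work}

Weights that blow up like a power of the distance to the labels were introduced by Calder and Slep\v cev \cite{CS}. The experiments of \cite{MC} compute the weights from a graph Poisson equation, while the theory there uses power weights. We also use power weights, and our theorems do not cover Poisson weights. The use of powers of the distance as barriers comes from these two papers. Miller and Murray \cite{MM} study cluster exploration and late-stage exploitation for a related Dirichlet model. Other analyses of this kind of sampling include Raj and Bach \cite{RB} for linear models, Karzand and Nowak \cite{KN} for kernel interpolation in one dimension, and Joseph, Abu Bakr and Lugo \cite{JAL} for nearest neighbors without noise.

For Lipschitz boundaries and bounded noise, Castro and Nowak \cite{CN} identified the active learning rate $n^{-1/(d-1)}$ up to logarithms. The $S^2$ algorithm of Dasarathy, Nowak and Zhu \cite{DNZ} attains this rate up to logarithms for box-counting classes. It handles noise by repeating each query logarithmically often, so that with high probability it never acts on a wrong label. In our setting a fixed fraction of the labels in use are wrong.

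Our classifier is close to the nearest neighbor rule, which is inconsistent under noise when the labeled points are sampled at random \cite{CH}. Interpolating rules can be made consistent by averaging over many neighbors \cite{BHM}. Here consistency comes from the placement of the queries. Dasgupta \cite{D} and Goetz and Tewari \cite{GT} obtain consistency of local rules by mixing random queries into an active strategy. The latter paper also constructs an adversarial sampler, in one dimension, that defeats nearest neighbors under noise. Our negative result concerns uncertainty sampling itself. We know of no earlier result that exhibits a noise threshold for this method.

\subsection{Overview of paper}

Section \ref{sec:setup} describes the model and the algorithm, and Section \ref{sec:results} states the main results. Section \ref{sec:geometry} reduces the algorithm to three geometric properties and explains the mechanism in each regime. The supplemental material contains the proofs.

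\subsection{Notation}

We write $\T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, $|x-y|$ for its distance, and $B(x,r)$ for closed balls. The volume of a set $A$ is $|A|$. A set is \emph{$r$-separated} if its points are at mutual distance at least $r$. At most $(1+2t/r)^d$ of its points then lie in a ball of radius $t$. An \emph{absolute} constant depends on nothing, not even $d$. The symbol $\lesssim$ hides a constant depending only on $d$ and the parameter $M$ below.

\section{Model setup and acquisition function}\label{sec:setup}

Let $\X$ consist of $N$ independent samples from a Lipschitz density $\rho:\T\to[\frac12,2]$. Let $\zeta$ be a nonincreasing Lipschitz function that is positive on $[0,1)$, vanishes on $[1,\infty)$, and satisfies $\int_{\mathbb R^d}\zeta(|v|)v_1^2\,dv=2$. The edge weights are
\[
w_{xy}=N^{-1}\eps^{-d-2}\zeta(|x-y|/\eps).
\]
We call $\X$ \emph{regular} if every ball $B$ with radius in $[\eps^2,2\eps]$ contains between $N|B|/4$ and $4N|B|$ data points, and if for all $x\in\X$
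\begin{equation}\label{eq:moments}
\Big|\sum_y w_{xy}(y-x)\Big|\le C_*,\qquad
\Big\|\sum_y w_{xy}(y-x)(y-x)^T-2\rho(x)I\Big\|\le C_*\eps .
\end{equation}
Bernstein's inequality and a union bound show that $\X$ is regular with probability at least $1-1/N$ whenever $\eps$ is small and $N\eps^{2d}\ge C_*\log N$, for a suitable $C_*=C_*(d,\rho,\zeta)$. We fix a regular $\X$ from now on.

\begin{assumption}\label{ass:target}
The true class $g:\T\to\{1,2\}$ is locally constant outside a closed, possibly empty, set $\Gamma$. Put $T(a)=\min\{\dist(a,\Gamma),1\}$. There is $M\ge2$ such that:
\begin{enumerate}
\item[(i)] $|\{T\le t\}|\le Mt$ for all $t>0$;
\item[(ii)] every $a\notin\Gamma$ is the starting point of a unit speed curve $\xi$ that satisfies $T(\xi(v))\ge v/M$ and ends at a point where $T\ge1/M$.
\end{enumerate}
\end{assumption}

Part (ii) is the John condition, which excludes cusps and thin necks. Both parts hold when the classes are Lipschitz domains with finitely many components.

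Each $x\in\X$ carries one hidden \emph{answer} in $\{1,2\}$. The answers are independent, and the answer at $x$ differs from $g(x)$ with probability $\eta(x)\le\frac12$. In that case we call $x$ \emph{wrong}.

\subsection{Reweighting and solution decay}

Let $\L\subset\X$ be the nonempty set of points queried so far. Write $D(a)=\dist(a,\L)$ and $D_\eps=\max\{D,\eps\}$, and let $D_j(a)$ be the distance to the queries with answer $j$. As in \cite{CS}, we use a singular weight with a large finite value at the labels:
\[
\gamma=D_\eps^{-\alpha/2}\ \text{ on }\X\setminus\L,\qquad \gamma=N\eps^{d-\alpha/2}\ \text{ on }\L .
\]
The function $u=(u_1,u_2):\X\to\mathbb R^2$ minimizes
\begin{equation}\label{eq:energy}
\frac12\sum_{x,y\in\X}\gamma(x)\gamma(y)w_{xy}\|u(x)-u(y)\|_2^2+\tau\sum_{x\notin\L}\mu(x)\|u(x)\|_2^2
\end{equation}
subject to $u(x)=e_j$ at each query with answer $j$. The prediction $\hat g(a)$ at $a\in\T$ is the index of the larger entry of $u$ at the data point nearest to $a$, with ties broken by a fixed rule. The error is $\err=\int_{\{\hat g\ne g\}}\rho$.

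Fix a target accuracy $R>0$, and let $C_0$ be a large absolute constant. We allow either of two settings:
\begin{enumerate}
\item[(a)] $\mu=1$ and $\alpha\ge C_0d\log(1/R)$, in which case we put $p=\alpha+2$;
\item[(b)] $\mu=\gamma^2$ and $\alpha\ge C_0d$, in which case we put $p=2$.
\end{enumerate}
Setting (a) uses the decay term of \cite{MC}. Setting (b) reweights this term as well, which allows $\alpha$ to stay fixed as $R\to0$. In both settings we choose
\begin{equation}\label{eq:params}
h=R^{1/4},\qquad \tau=\tfrac18\alpha h^{-p},\qquad \vartheta=(R/h)^p .
\end{equation}
The length $h$ is the scale of exploration. The parameters in \eqref{eq:params} do not depend on $M$ or $\eta$.

\subsection{Minimum norm acquisition function}

The acquisition function of \cite{MC} is $\mathcal A(x)=\|u(x)\|_2$. We add a stopping rule.

\begin{policy}\label{policy}
Begin with an arbitrary query. While some $x\in\X$ has $2\mathcal A(x)^2<1-\vartheta$, query such a point and recompute $u$.
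\end{policy}

The standard choice is a minimizer of $\mathcal A$. Our results hold for every rule, possibly randomized, that selects an eligible point using the past answers. We denote the queries by $x_1,\dots,x_n$.

Throughout, $R$ is small in terms of $d,M,\rho,\zeta$, and $\eps$ is small in terms of $d,\alpha,\rho,\zeta,R$. In setting (b) it suffices that $\eps\le cR$ with $c=c(d,\alpha,\rho,\zeta)$, so a pool of size polynomial in $1/R$ is enough.

\section{Results}\label{sec:results}

Both theorems refer to the setup of Section \ref{sec:setup}, including Assumption \ref{ass:target}. They describe the classifier at the time when Policy \ref{policy} stops.

\begin{theorem}[Small noise]\label{thm:small}
There is an absolute constant $C_1$ such that, if $d\ge2$ and $\eta(x)\le e^{-C_1d}$ for all $x$, then
\[
\E\,n\lesssim R^{-(d-1)}\qquad\text{and}\qquad \E\err\lesssim R .
\]
\end{theorem}

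\begin{remark}
For $M$ large in terms of $d$, this rate cannot be improved even without noise. We recall the standard argument. On one face of the slab $\{0<a_d<\frac12\}$ place $k^{d-1}$ evenly spaced cubes of side $1/(4k)$, and add each cube to the slab independently with probability $\frac12$. The resulting sets satisfy Assumption \ref{ass:target} uniformly in $k$. A learner with $\E n\le k^{d-1}/2$ leaves at least half of the cubes unqueried on average, and it can only guess their classes. Its expected error is therefore $\gtrsim1/k$.
\end{remark}

\begin{theorem}[Large noise]\label{thm:large}
There are absolute constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\eta(x)\ge e^{-c_1d}$ for all $x$. Then for every $a\in\T$, with probability at least $9/10$, the ball $B(a,800R)$ contains queries with both answers. Moreover,
\[
\E\,n\gtrsim R^{-d}\qquad\text{and}\qquad \E\err\ge10^{-4d}.
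\]
\end{theorem}

\begin{remark}
The last bound is small, but it does not decrease with $R$. The algorithm is thus inconsistent, while using as many labels as a grid of spacing comparable to $R$. We have not optimized the constants, and $d_0$ is very large. We do not prove that failure occurs in low dimensions, or that a single critical value separates the two regimes.
\end{remark}

The theorems also determine how much repetition is needed at a constant noise rate.

\begin{corollary}
Suppose that a point can be queried repeatedly, with independent replies that are wrong with probability $\eta\in(0,\frac12)$. Use the majority of an odd number $k$ of replies as its answer. If $k\ge2C_1d/(1-2\eta)^2$, the conclusion of Theorem \ref{thm:small} holds. If $d\ge d_0$ and $k\le c_1d/\log(1/\eta)$, the conclusion of Theorem \ref{thm:large} holds.
\end{corollary}

\begin{proof}
The majority is wrong with probability between $\eta^k$ and $\exp(-k(1-2\eta)^2/2)$.
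\end{proof}

The required $k$ is independent of $R$. The optimal rate is therefore attained for every $\eta<\frac12$ without a logarithmic factor.

\section{Geometric analysis of active learning}\label{sec:geometry}

Define the \emph{scale} of a query by $r_i=\dist(x_i,\{x_1,\dots,x_{i-1}\})$, with $r_1=\infty$. Set $\kappa=10^{-6}$. The graph enters the proofs of both theorems only through the next result, whose constants do not depend on the dimension.

\begin{proposition}\label{prop:geometry}
For every sequence of answers, Policy \ref{policy} has the following properties.
\begin{enumerate}
\item[\rm(P1)] Every query has $r_i\ge R/4$. If $r_i<h/10$, then $B(x_i,2r_i)$ contains earlier queries with both answers.
\item[\rm(P2)] At termination, $D\le40h$ on $\T$, and $\hat g$ is locally constant on $\{D>70R\}$.
\item[\rm(P3)] At termination, $\hat g(a)=j$ implies $D_j(a)\le(1+\kappa)D(a)+\kappa R$.
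\end{enumerate}
\end{proposition}

\begin{remark}
These properties also hold for the nearest neighbor classifier on $\T$, if one queries points with $D>h$ and decision boundary points with $D>R$ until none remain. Both theorems apply to that algorithm as well.
\end{remark}

\subsection{Counting the queries caused by errors}

By (P1), a query at a fine scale is close to $\Gamma$ or to an earlier wrong query. Queries of comparable scale are well separated, as in the analysis of Delaunay refinement \cite{R}. One error can therefore be responsible for only $e^{O(d)}$ queries at each finer scale. A wrong query of small scale may also trigger a query of larger scale, and we use weights to account for this.

Fix $0<\ell\le h/10$ and a nonempty closed set $A\subset\T$. Put
\[
\varphi(x)=e^{-d\,\dist(x,A)/\ell},\quad \omega_i=\varphi(x_i)\min\{1,r_i/\ell\}^{1/8},\quad
Z=\sum_i\omega_i,\quad W=\sum_{x_i\text{ wrong}}\omega_i .
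\]
Call $x_i$ a \emph{seed} if $r_i\ge\ell$ or $\dist(x_i,\Gamma)\le4r_i$.

\begin{lemma}[Counting]\label{lem:count}
Suppose that $\eta(x)\le\eta:=e^{-C_1d}$ for all $x$, with $C_1$ a large absolute constant. If the total weight of the seeds is at most a deterministic number $H$, then $\E Z\le2H$ and $\E e^{W/2}\le e^{2\eta H}$.
\end{lemma}

The choice $A=\T$ bounds the number of queries. Taking $A$ to be a point shows that the wrong queries are too sparse to enclose much volume.

\subsection{Spreading in high dimensions}

Seen from a point far from all queries, the opposing labels must be hidden behind a layer of agreeing ones. Write $\bar j=3-j$ and $\delta=10^{-6}R$.

\begin{lemma}[Gap]\label{lem:gap}
At termination, if $\hat g(a)=j$ and $320R\le D_{\bar j}(a)<\infty$, then $D_j(a)\le D_{\bar j}(a)-10\delta$.
\end{lemma}

On the other hand, the first query to come within a given distance of $a$ has a chance of receiving either answer. In high dimensions $D_1$ and $D_2$ are almost constant on most of a ball of radius $400R$, so even an exponentially small chance is enough to close the gap. A frontier between queried and unqueried regions can then exist only where the answers are very atypical. Such places are too rare to form a barrier, and the queries spread throughout the domain.

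\section{Conclusion}

For two classes and steep power weights, the noise tolerance of minimum norm uncertainty sampling is $e^{-\Theta(d)}$ as $d\to\infty$. Below this range the queries confine the errors and the minimax rate is retained. Above it the errors generate queries everywhere. It remains open whether the transition is sharp, whether it occurs in low dimensions, and how it changes for Poisson weights or for $\alpha$ close to $d-2$.

\begin{center}\textbf{\large SUPPLEMENTAL MATERIAL}\end{center}

\section{Proofs of the graph estimates}

In this section $C$, $c$, $K$ and the constants in $O(\cdot)$ may depend on $d,\alpha,\rho,\zeta$. For given $\alpha$ they do not depend on $R$, $\eps$ or $\L$. For $x\notin\L$ define
\[
\Lap f(x)=D_\eps(x)^2\sum_yw_{xy}\frac{\gamma(y)}{\gamma(x)}\big(f(y)-f(x)\big)=\pi(x)\big(Pf(x)-f(x)\big).
\]
Here $P(x,\cdot)$ is the probability vector proportional to $w_{xy}\gamma(y)$, including $y=x$, and $\pi(x)$ is the normalizing factor. Neighbors satisfy $\gamma(y)\ge2^{-\alpha/2}\gamma(x)$, so $\pi\ge c$. Put $u_0=1-u_1-u_2$. The Euler--Lagrange equations of \eqref{eq:energy} are
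\begin{equation}\label{eq:EL}
\Lap u_j=\tau D_\eps^pu_j\quad(j=1,2),\qquad \Lap u_0=-\tau D_\eps^p(1-u_0).
\end{equation}
The maximum principle gives $u_0,u_1,u_2\ge0$. We will also use the identity
\begin{equation}\label{eq:norm}
2\mathcal A^2=(1-u_0)^2+(u_1-u_2)^2 .
\end{equation}

\begin{lemma}[Barriers]\label{lem:barrier}
Let $1\le\nu\le\alpha$ and $A\ge1$. There is $K$, depending also on $A$, such that the following holds at every $x\in\X$ with $K\eps\le D(x)\le60h$. Suppose either that $\chi=0$, or that $\nu=1$ and $|\nabla^k\chi|\le AD(x)^{1-k}$ on $B(x,\eps)$ for $k=1,2,3$. Then at $x$,
\[
\Lap(D^\nu+\chi)\le\rho\,\big[-\nu(\alpha+1-d-\nu)D^\nu+D^2\Delta\chi+(\alpha+1)D|\nabla\chi|\big].
\]
\end{lemma}

\begin{proof}
Let $z$ be a label nearest to $x$, and put $r=D(x)$ and $e=(x-z)/r$. The left side equals $r^2\sum_yw_{xy}G_y(D(y))$, where
\[
G_y(t)=(t/r)^{-\alpha/2}\big(t^\nu-r^\nu+\chi(y)-\chi(x)\big).
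\]
For $|t-r|\le\eps$ the last factor is $O(\eps r^{\nu-1})$. Hence $G_y$ is increasing on this interval when $K$ is large. Since $r-\eps\le D(y)\le|y-z|\le r+\eps$, replacing $D(y)$ by $|y-z|$ can only increase the sum.

Put $f=|\cdot-z|^\nu+\chi$ and $v=y-x$. Taylor expansion at $x$ gives
\[
G_y(|y-z|)=\nabla f\cdot v+\tfrac12v^T\nabla^2f\,v-\frac{\alpha}{2r}(e\cdot v)(\nabla f\cdot v)+O(r^{\nu-3}|v|^3).
\]
By \eqref{eq:moments}, the left side of the claim is at most
\[
\rho\,[r^2\Delta f-\alpha r\,e\cdot\nabla f]+C_*r^2|\nabla f|+O(\eps r^{\nu-1}).
\]
The radial part of $f$ contributes $-\nu(\alpha+2-d-\nu)r^\nu$ to the bracket. If $60hC_*\le\frac14$ and $K$ is large, the two error terms together are at most $\rho\,(\nu r^\nu+r|\nabla\chi|)$.
\end{proof}

We fix $K$ large enough for all the applications below. The next lemma handles the points close to a label, where the expansion is not valid.

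\begin{lemma}[Comparison]\label{lem:comparison}
Let $\beta\ge0$, and let $F:\X\to\mathbb R$ satisfy $F\le0$ on $\L$. Suppose that at each $x$ with $F(x)>0$ we have $\Lap F(x)>0$ if $D(x)\ge K\eps$, and $PF(x)-F(x)\ge-\beta$ if $D(x)<K\eps$. Then $F\le C\beta$.
\end{lemma}

\begin{proof}
For $x\notin\L$ with $D(x)<K\eps$, let $S(x)=\L\cup\{y\in\X:D(y)\le D(x)-\eps/4\}$. We claim that $P(x,S(x))\ge c$. The sum of $w_{xy}\gamma(y)$ over unlabeled $y$ is at most $C\eps^{-2-\alpha/2}$, so it suffices to find weight $c\eps^{-2-\alpha/2}$ in $S(x)$. If $D(x)\le\eps/2$, the nearest label supplies it. Otherwise move a distance $\eps/3$ from $x$ toward that label. The ball of radius $\eps/12$ about this point contains at least $cN\eps^d$ data points. They all lie in $S(x)\cap B(x,\eps/2)$ and have $\gamma\ge(K\eps)^{-\alpha/2}$. This proves the claim.

Suppose that $\max F>0$, and put $G=\max F-F$. A maximum point of $F$ must have $D<K\eps$. At any $x$ with $F(x)>0$ and $D(x)<K\eps$ we have $PG(x)\le G(x)+\beta$, so some $x'\in S(x)$ has $G(x')\le(G(x)+\beta)/c$. Iterate this step from a maximum point, where $G=0$. Within $4K+1$ steps we reach a point with $F\le0$, and there $\max F\le G\le C\beta$.
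\end{proof}

Put $\sigma=\alpha-d$ in setting (a) and $\sigma=2$ in setting (b), so that $2\le\sigma\le p$.

\begin{lemma}\label{lem:estimates}
For every nonempty $\L$ and every $x_0\in\X$, the following hold with $r=D(x_0)$.
\begin{enumerate}
\item[\rm(i)] $u_0(x_0)\le2\,(\max\{r,R/10\}/h)^\sigma$.
\item[\rm(ii)] If $R\le r\le40h$, then $u_0(x_0)\ge\min\{\frac12,\frac1{500}(\frac r{2h})^p\}$.
\item[\rm(iii)] If $r\le40h$ and $D_j(x_0)\ge r+\kappa(r+R/2)$, then $u_j(x_0)\le\frac1{10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F=u_0-(D/h)^\sigma$, which can be positive only where $D<h$. Where $K\eps\le D<h$, Lemma \ref{lem:barrier} gives $\Lap D^\sigma\le-\frac\alpha4D^\sigma$. Hence
\[
\Lap F\ge-\tfrac\alpha8(D/h)^p+\tfrac\alpha4(D/h)^\sigma>0 .
\]
At unlabeled points with $D<K\eps$, \eqref{eq:EL} gives $PF-F\ge-C(\eps/h)^\sigma$. Lemma \ref{lem:comparison} yields $F\le C(\eps/h)^\sigma$, which proves (i) when $\eps/R$ is small.

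(ii) Put $t=r/2$ and $\psi(x)=D(x)-r+2|x-x_0|^2/t$. Then $\psi(x_0)=0$ and $\psi\ge-t/8$, and $\psi\ge t$ where $|x-x_0|\ge t$. On $B(x_0,t)$ we have $t\le D\le3t$, so Lemma \ref{lem:barrier} gives
\[
\Lap\psi\le2\,[36d+12(\alpha+1)]\,t\le25\alpha t .
\]
Let $v=(t/h)^p$, $\lambda=\min\{\frac12,v/500\}$ and $f=\lambda(1-\psi/t)$. Suppose that $u_0-f$ has a negative minimum. At the minimum point $0\le u_0<f\le9/16$, so this point lies in $B(x_0,t)$, and
\[
0\le\Lap(u_0-f)\le-\tfrac{\alpha}{8}\cdot\tfrac7{16}\,v+25\alpha\lambda<0 .
\]
This contradiction shows that $u_0(x_0)\ge f(x_0)=\lambda$.

(iii) Put $L=r+R/2$ and $\kappa'=\kappa/30$, and define
\[
\psi(x)=(1+\kappa')D(x)+\sqrt{|x-x_0|^2+(\kappa'L)^2}-r .
\]
The triangle inequality gives $\psi\ge0$. Also $\psi(x_0)\le2\kappa'L$, and $\psi\ge\kappa L$ at the queries with answer $j$. Thus $F=u_j-\psi/(\kappa L)$ is nonpositive on $\L$.

Where $F>0$, both $D(x)$ and $|x-x_0|$ are at most $r+\kappa L\le\min\{2L,60h\}$. The square root has gradient of length at most $1$ and Laplacian at most $d/(\kappa'L)$. If also $D\ge K\eps$, Lemma \ref{lem:barrier} gives
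\[
\frac{\Lap\psi}{1+\kappa'}\le\rho D\Big[-(\alpha-d)+\frac{2d}{\kappa'}+\frac{\alpha+1}{1+\kappa'}\Big]<0,
\]
because $\alpha\ge C_0d$. Since $\Lap u_j\ge0$, we have $\Lap F>0$ at such points. As $\psi$ is $3$-Lipschitz, we also have $PF-F\ge-3\eps/(\kappa L)$ off $\L$. Lemma \ref{lem:comparison} now gives $u_j(x_0)\le\frac1{15}+C\eps/R\le\frac1{10}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geometry}]
(P1) By \eqref{eq:norm}, an eligible point has $2u_0>\vartheta$. Lemma \ref{lem:estimates}(i) then gives
\[
\max\{r_i,R/10\}>4^{-1/\sigma}R\,(R/h)^{(p-\sigma)/\sigma}\ge R/4 .
\]
Indeed, the last factor equals $1$ in setting (b), and it is at least $R^{(d+2)/(\alpha-d)}\ge\frac12$ in setting (a).

If $r_i<h/10$, the same lemma gives $u_0(x_i)\le0.02$. If also $u_j(x_i)\le0.1$ for some $j$, then $2\mathcal A^2\ge0.98^2+0.78^2>1$, and $x_i$ would not be eligible. So $u_1,u_2>0.1$ at $x_i$, and Lemma \ref{lem:estimates}(iii) gives $D_1,D_2\le2r_i$ there.

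(P2) At termination $2(1-u_0)^2\ge2\mathcal A^2\ge1-\vartheta$, so $u_0\le0.3$ on $\X$. By Lemma \ref{lem:estimates}(ii), no data point has $32h\le D\le40h$. Since $D$ is $1$-Lipschitz, vanishes on $\L$, and $\X$ is $\eps^2$-dense, it follows that $D\le40h$ on $\T$.

Suppose that $D(a)>70R$ and that $\hat g$ is not constant near $a$. Then two data points $x,x'\in B(a,\eps^2)$ have different predictions, and $D(x)>69R$. The values of $\gamma$ on $B(x,2\eps)$ are comparable, and $\zeta$ is Lipschitz, so $\sum_y|P(x,y)-P(x',y)|\le C\eps$. Let $f=u_1-u_2$. By \eqref{eq:EL}, at each unlabeled point $f$ equals $Pf$ times a number in $(0,1]$. Since $f(x)f(x')\le0$, we obtain
\[
|f(x)|\le|Pf(x)-Pf(x')|\le C\eps\le\sqrt\vartheta .
\]
The stopping rule and \eqref{eq:norm} give $u_0(x)\le1-(1-u_0(x))^2\le2\vartheta$. By Lemma \ref{lem:estimates}(ii), $D(x)\le2\cdot1000^{1/p}R<64R$, a contradiction.

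(P3) Let $x$ be the data point nearest to $a$. Then $u_j(x)\ge(1-u_0(x))/2>0.1$, so $D_j(x)<(1+\kappa)D(x)+\kappa R/2$ by Lemma \ref{lem:estimates}(iii). The claim follows because $|x-a|\le\eps^2$.
\end{proof}

\section{Proofs for small noise}

The first lemma says that a wrong query of small scale, far from $\Gamma$, has enough wrong predecessors to account for any larger scale up to $h/10$.

\begin{lemma}\label{lem:ancestry}
Let $0<t\le h/10$, and let $y$ be a wrong query such that $B(y,2t)$ misses $\Gamma$. Then
\[
\sum_{x_k\in B(y,2t)\text{ wrong}}\min\{1,r_k/t\}\ge1 .
\]
\end{lemma}

\begin{proof}
Write $r(\cdot)$ for the scale of a query, and put $y_1=y$. Suppose that $y_1,\dots,y_m$ have been chosen with $|y_{k+1}-y_k|\le2r(y_k)$, and that $\sum_{k\le m}r(y_k)<t$. Then $B(y_m,2r(y_m))\subset B(y,2t)$, where $g$ is constant. By (P1), the smaller ball contains an earlier wrong query, which we call $y_{m+1}$. The times decrease, so the construction must stop. When it does, the scales sum to at least $t$.
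\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $x_i$ be a query that is not a seed, and choose $t=2^{-m}\ell$ with $m\ge1$ and $t\le r_i<2t$. The ball $B(x_i,4r_i)$ misses $\Gamma$. By (P1) there is a wrong query within $2r_i$ of $x_i$, and Lemma \ref{lem:ancestry} gives
\[
\omega_i\le e^{3d}(2t/\ell)^{1/8}\sum_{x_k\in B(x_i,6t)\text{ wrong}}\varphi(x_k)\min\{1,r_k/t\}.
\]
The queries with a given value of $t$ are $t$-separated, so each $x_k$ appears for at most $13^d$ of them. Moreover,
\[
\sum_{m\ge1}2^{-m/8}\min\{1,2^mr_k/\ell\}\le C\min\{1,r_k/\ell\}^{1/8}
\]
with $C$ absolute. Summing over $i$ yields $Z\le H+C_2^dW$ with $C_2$ absolute. Choose $C_1$ so that $\eta C_2^d\le\frac14$.

The weight $\omega_i\in[0,1]$ is known before the answer at $x_i$, which is wrong with conditional probability at most $\eta$. Hence $\E W\le\eta\E Z$, and so $\E Z\le2H$. Since $1+\eta(e^\omega-1)\le e^{2\eta\omega}$ for $\omega\in[0,1]$, the running value of $\exp(W-2\eta Z)$ is a supermartingale. Finally $W-2\eta Z\ge W/2-2\eta H$, which gives the exponential bound.
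\end{proof}

We will use that every $\ell$-separated set $S$ satisfies
\begin{equation}\label{eq:packing}
\sum_{x\in S}e^{-d|x-a|/\ell}\le\sum_{m\ge0}\big((2m+3)e^{-m}\big)^d\le7^d .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:small}]
We proceed in four steps.

\emph{1. The number of queries.} Take $A=\T$ and $\ell=h/10$. There are $\lesssim h^{-d}$ seeds with $r_i\ge\ell$. For $t=2^{-m}\ell$ with $m\ge1$, the seeds with $t\le r_i<2t$ are $t$-separated and lie within $8t$ of $\Gamma$. By Assumption \ref{ass:target}(i) there are $\lesssim t^{1-d}$ of them, and only $t\ge R/8$ occurs. We may therefore take $H\lesssim h^{-d}+(R/h)^{1/8}R^{1-d}$. Every query has weight $\gtrsim(R/h)^{1/8}$, so Lemma \ref{lem:count} gives
\[
\E n\lesssim(h/R)^{1/8}h^{-d}+R^{1-d}\lesssim R^{1-d}.
\]

\emph{2. One prediction dominates in a small cube.} Let $T(a)/R$ be large in terms of $d$. Let $Q_a$ be the coordinate cube centered at $a$ with side
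\[
\ell(a)=\min\big\{h/(10d),\,R\,(T(a)/R)^{7/8}\big\}.
\]
The function $\ell$ is $1$-Lipschitz on this region, $R\le\ell\le T$, and the $71R$-neighborhood of $Q_a$ misses $\Gamma$.

Apply Lemma \ref{lem:count} with $A=\{a\}$ and $\ell=\ell(a)$. The seeds with $r_i\ge\ell$ have total weight at most $7^d$, by \eqref{eq:packing}. The other seeds are $R/4$-separated and lie at distance at least $T(a)-4\ell$ from $a$. Their total weight is $\lesssim(\ell/R)^de^{-T(a)/\ell}\lesssim1$, since $T(a)/\ell\ge(\ell/R)^{1/8}$. Thus $\E e^{W/2}\lesssim1$.

Let $k$ be the number of wrong queries within $71R$ of $Q_a$, and put $Y_a=142Rk/\ell$. Each of these queries has weight $\gtrsim(R/\ell)^{1/8}$. Hence $Y_a\lesssim(R/\ell)^{7/8}W\lesssim s_a^{-3/4}W$, where $s_a=\min\{T(a),h\}/R$. It follows that
\begin{equation}\label{eq:clean}
\E Y_a^2\lesssim s_a^{-3/2},\qquad \mathbb P\big(Y_a>\tfrac14\big)\lesssim\exp\big(-c\,s_a^{3/4}\big),
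\end{equation}
with $c=c(d)>0$. Call $Q_a$ \emph{clean} if $Y_a\le\frac14$.

By (P2) and (P3), a point of $Q_a$ near which $\hat g$ is not constant has both answers within distance $71R$. In particular, it is within $71R$ of a wrong query. The $k$ balls of radius $71R$ about these queries project onto at most a fraction $Y_a$ of each side of $Q_a$. Consider the coordinate hyperplane slices of a clean cube that avoid these projections. Such slices exist in every direction, and slices in different directions intersect. Since $d\ge2$, their union is connected, so $\hat g$ is constant on it. The union omits at most a fraction $Y_a^d\le Y_a^2\le\frac1{16}$ of the cube. We call this constant value the \emph{dominant prediction} of $Q_a$.

If $|a-a'|\le\ell(a)/(100d)$, then $Q_a\cap Q_{a'}$ contains more than half of each cube. If both cubes are clean, their dominant predictions therefore agree.

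\emph{3. Some cube far from $\Gamma$ is classified correctly.} Let $I$ be a segment of length $L=1/(2M)$ on which $T\ge L$. Apply Lemma \ref{lem:count} with $A=I$ and $\ell=h/10$. By \eqref{eq:packing}, used at points spaced $\ell$ apart along $I$, the seeds with $r_i\ge\ell$ have total weight at most $(7e)^d(L/\ell+1)$. The other seeds have total weight $\lesssim R^{-d}e^{-L/h}$, which is small. So we may take $H=C_3^dL/h$ with $C_3$ absolute.

Mark points $b$ along $I$ at spacing $100h$. Suppose that every marked point has a wrong query within $42h$. By Lemma \ref{lem:ancestry} with $t=\ell$, each of the disjoint balls $B(b,43h)$ then contributes at least $e^{-430d}$ to $W$. Hence
\[
W\ge W_*:=e^{-430d}L/(100h).
\]
Increase the absolute constant $C_1$ so that $2\eta H\le W_*/4$. This event then has probability at most $e^{-W_*/4}\lesssim R$. Outside it, some marked $b$ has no wrong query within $42h$. By (P2) and (P3), $\hat g=g$ on $B(b,h)$, and this ball contains $Q_b$.

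\emph{4. Chaining.} Let $t=T(a)\ge\Lambda R$, with $\Lambda$ large in terms of $d$ and $M$. The curve of Assumption \ref{ass:target}(ii) has length at most $M$ and satisfies
\[
T(\xi(v))\ge\max\{v/M,\,t-v\}\ge(t+v)/(3M).
\]
Append a segment $I$ as in Step 3. Along the extended curve choose a deterministic chain of points that starts at $a$ and has steps of length $\ell(\cdot)/(100d)$, shortened where necessary to visit the marked points.

The chain has $\lesssim1/R$ points in all. Of those on $\xi$, $\lesssim2^mt/R$ have $2^mt\le t+v<2^{m+1}t$. By \eqref{eq:clean}, the probability that some cube of the chain is not clean is
\[
\lesssim\sum_{m\ge0}\frac{2^mt}R\,e^{-c'(2^mt/R)^{3/4}}+\frac1R\,e^{-c'(h/R)^{3/4}}\lesssim(R/t)^{3/2}+R,
\]
with $c'=c'(d,M)>0$. Suppose that all these cubes are clean and that Step 3 succeeds. Since $g$ is constant along the curve, the dominant prediction of $Q_a$ is then $g(a)$. The misclassified fraction $f(a)$ of $Q_a$ therefore satisfies
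\[
\E f(a)\lesssim(R/T(a))^{3/2}+(R/h)^{3/2}+R\lesssim(R/T(a))^{3/2}+R .
\]

If $T(x)\ge2\Lambda R$ and $|a-x|\le\ell(x)/4$, then $x\in Q_a$, $\ell(a)\le2\ell(x)$ and $T(a)\ge\Lambda R$. Fubini's theorem gives
\[
\err\lesssim|\{T<2\Lambda R\}|+\int_{\{T\ge\Lambda R\}}f(a)\,da .
\]
Take expectations and sum over dyadic ranges of $T$, using Assumption \ref{ass:target}(i). This gives $\E\err\lesssim R$.
\end{proof}

\section{Proofs for large noise}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $y$ be a query with answer $\bar j$ nearest to $a$. Lift to $\mathbb R^d$ and write $a=y+te$, with $|e|=1$ and $t=D_{\bar j}(a)$. Put $s=\inf\{s'\ge0:\hat g(y+s'e)=j\}$ and $z=y+se$. Since $\hat g(y)=\bar j$, the prediction is not constant near $z$. So $D(z)\le\min\{s,70R\}$ by (P2). By (P3) and continuity, some query $y'$ with answer $j$ satisfies $|y'-z|\le(1+\kappa)D(z)+\kappa R$.

If $s\ge80R$, then $|y'-a|\le71R+t-s\le t-9R$, and we are done. Otherwise put $v=y'-y$, so that $|v|\ge R/4$ by (P1). From $|v-se|\le s+81\kappa R$ we obtain
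\[
2s\,v\cdot e\ge|v|^2-13000\kappa R^2\ge|v|^2/2 .
\]
Hence $v\cdot e\ge|v|^2/(320R)$. Since $t\ge320R$,
\[
|y'-a|^2=t^2-2t\,v\cdot e+|v|^2\le t^2-\frac{t|v|^2}{320R}\le t^2-\frac{tR}{5120}.
\]
Thus $D_j(a)\le t-R/10240\le t-10\delta$.
\end{proof}

We need two standard facts. The first is concentration on the ball \cite[Section 5.2]{V}. If $X$ is uniform on a Euclidean ball of radius $r$ in $\mathbb R^d$ and $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:concentration}
\mathbb P\big(|f(X)-\E f(X)|>t\big)\le2e^{-cdt^2/r^2}
\end{equation}
with $c>0$ absolute.

The second is planar duality; see, for example, \cite{Ti}. Suppose that a set of sites in a rectangle of $\mathbb Z^2$ meets every nearest neighbor path in the rectangle between two given sites. Then some $*$-connected subset does so too, where $*$-connected means that diagonal steps are allowed.

\begin{proof}[Proof of Theorem \ref{thm:large}]
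Put $\eta=e^{-c_1d}$. Given the past, each query receives either answer with probability at least $\eta$. Define
\[
R_1=400R,\qquad R_2=R_1-5\delta,\qquad \lambda=(R_1/R_2)^d,\qquad \beta=2e^{-cd\delta^2/R_1^2},
\]
with $c$ from \eqref{eq:concentration}. The ratio $\delta/R_1$ is absolute. We can therefore choose $c_1$ and $d_0$ so that for $d\ge d_0$,
\[
\beta<\eta/8,\qquad \eta\lambda\ge e^{c_1d},\qquad 3\beta+\lambda^{-1}\le\tfrac12 .
\]

\emph{1. The first disagreement.} Let $x_J$ be the first query whose answer differs from that of $x_1$. By (P2) the algorithm makes $\gtrsim h^{-d}$ queries, so for small $R$ the index $J$ exists with probability at least $19/20$. We condition on its existence and on the history up to and including the answer at $x_J$. By (P1), the points $x_1,\dots,x_J$ are $h/10$-separated. From now on $D$, $D_1$ and $D_2$ refer to the final labeled set.

\emph{2. Typical windows.} For $b\in\T$ let $m_b$ be the uniform probability measure on $B(b,R_1)$, and write $\av f=\int f\,dm_b$. Set
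\[
V_i(b)=m_b\Big(B(x_i,R_2)\setminus\bigcup_{k<i}B(x_k,R_2)\Big)\le\lambda^{-1}.
\]
Let $S(b)=\sum_{i>J}V_i(b)$, and let $S_j(b)$ be the same sum restricted to queries with answer $j$. At most one index $i\le J$ has $V_i(b)>0$. Hence
\begin{equation}\label{eq:shares}
S(b)\ge m_b\{D\le R_2\}-\lambda^{-1},\qquad S_j(b)\le m_b\{D_j\le R_2\}.
\end{equation}
Call $b$ \emph{typical} if $S_j(b)\ge\eta S(b)/2-\eta/8$ for both $j$.

The number $V_i(b)$ is known before the answer at $x_i$, and $1-\eta(1-e^{-v})\le e^{-\eta v/2}$ for $v\in[0,1]$. So the running value of $\exp\big(\lambda(\eta S(b)/2-S_j(b))\big)$ is a supermartingale.

Now let $b_1,\dots,b_k$ be more than $1600R$ apart. Each query affects at most one of them, so the product of their supermartingales is again a supermartingale, for any choice of the classes $j$. Markov's inequality and a union bound over these choices give
\begin{equation}\label{eq:atypical}
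\mathbb P(\text{none of }b_1,\dots,b_k\text{ is typical})\le q^k,\qquad q=2e^{-\eta\lambda/8}.
\end{equation}

\emph{3. Each typical point has one of three types.} Let $b$ be typical, and suppose first that $\av D\le R_2-\delta$. By \eqref{eq:concentration} and \eqref{eq:shares} we have $S(b)\ge\frac12$. Therefore $m_b\{D_j\le R_2\}\ge\eta/8>\beta$ for both $j$. In particular both answers occur in $B(b,800R)$, and \eqref{eq:concentration} gives
\begin{equation}\label{eq:near}
\av{D_1}\le R_2+\delta,\qquad\av{D_2}\le R_2+\delta .
\end{equation}

Suppose next that $\av D\ge R_2-3\delta$. Since $3\beta<1$, there is a point of $B(b,R_1)$ at which $D$, $D_1$ and $D_2$ are all within $\delta$ of their averages. At this point $D\ge320R$. If $j$ is the prediction there, Lemma \ref{lem:gap} gives
\begin{equation}\label{eq:far}
\av{D_{\bar j}}\ge\av{D_j}+8\delta\ge\av D+8\delta .
\end{equation}

If $\av D$ belonged to $[R_2-3\delta,R_2-\delta]$, then \eqref{eq:near} and \eqref{eq:far} would contradict each other. A typical point therefore has exactly one of three types. It is \emph{mixed} if $\av D<R_2-3\delta$. It has \emph{type} $j\in\{1,2\}$ if $\av D>R_2-\delta$ and \eqref{eq:far} holds. All three averages are $1$-Lipschitz functions of $b$, so typical points within distance $\delta$ have the same type.

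Finally, a query with answer $\bar j$ cannot have type $j$. At such a point $\av{D_{\bar j}}\le R_1$, whereas type $j$ requires $\av{D_{\bar j}}>R_2+7\delta>R_1$.

\emph{4. Typical points percolate.} Say that two points are \emph{linked} if they are the ends of a sequence of typical points with steps of length at most $\delta$. We use a Peierls argument. Consider a fixed coordinate segment of length at most $\frac18$. If it is shorter than $\delta$, its endpoints fail to be linked with probability at most $2q$.

Otherwise, choose a square grid in a coordinate plane, with spacing in $[\delta/2,\delta]$, in which the endpoints are the sites $(0,0)$ and $(m,0)$. The rectangle $[0,m]\times[-m,m]$ embeds isometrically in $\T$. If the endpoints are not linked, a $*$-connected set of atypical sites meets every path between them in this rectangle. Let $k$ be its size. The set meets the segment, and it must do so within $k$ steps of an endpoint. If it did not, it would miss the path that runs up column $0$, along row $m$ and down column $m$.

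There are at most $(2k+2)C^k$ such sets, and each contains at least $k/C$ sites that are more than $1600R$ apart, with $C$ absolute. By \eqref{eq:atypical}, the endpoints fail to be linked with probability at most
\[
\sum_{k\ge1}(2k+2)\,C^kq^{k/C}\le\frac1{160d}
\]
after increasing $d_0$, because $q\le2\exp(-e^{c_1d}/8)$.

\emph{5. Conclusion.} Any two points of $\T$ are joined by at most $4d$ coordinate segments of length at most $\frac18$. So with conditional probability at least $19/20$, the given point $a$ is linked to both $x_1$ and $x_J$. The three points then have the same type. Since $x_1$ and $x_J$ have different answers, Step 3 excludes types $1$ and $2$. Hence $a$ is mixed, and $B(a,800R)$ contains both answers. Together with Step 1, this has probability at least $9/10$.

Integrating over $a$ gives $|B(0,800R)|\,\E n\ge9/10$, which is the bound on the number of queries.

If $T(a)>801R$ and $B(a,800R)$ contains both answers, then this ball contains a wrong query $y$. On $B(y,R/10)$ we have $D\le R/10$, while by (P1) all other queries are at distance at least $3R/20$. By (P3), the whole of $B(y,R/10)$ is misclassified. It makes up a fraction $8010^{-d}$ of $B(a,801R)$. Averaging over $a$ and using $\rho\ge\frac12$, we obtain
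\[
\E\err\ge\tfrac12\cdot\tfrac9{10}\,(1-801MR)\,8010^{-d}\ge10^{-4d}
\]
for small $R$ and $d\ge d_0$.
\end{proof}

\end{document}
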